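# Existence results for quasi-equilibrium problems with quasimonotone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel, Cotrina and Iusem (J. Convex Anal., 24 (2017), 55-66) proved an existence theorem for properly quasimonotone quasi-equilibrium problems in $\mathbb R^n$. In infinite dimension the constraint map is usually required to be compact or Mosco continuous, to generate a contraction, or to preserve an order. We show that quasimonotonicity of the constraints can take the place of these requirements.

We work on a bounded closed convex subset of a separable reflexive Banach space. Our bifunctions are quasimonotone, vanish on the diagonal, have the upper sign property, and are continuous and semistrictly quasiconvex in the second argument. Let the objective and finitely many constraints be such bifunctions, with norm continuous constraint levels and Slater's condition at each point. A solution exists if all the bifunctions but at most one satisfy a condition of type $(S)_+$. Two exceptions cannot be allowed.

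For norm continuous constraint maps with a locally uniform Slater condition, we characterize those for which all problems of type $(S)_+$ have nonempty, relatively compact solution sets. In Hilbert space, no $(S)_+$ condition is needed when the constraint is a ball of fixed radius whose center is a nonexpansive self-map of the domain.

## 1 Introduction

Let $Q$ be a convex subset of a real Banach space $X$, let $f:X\times X\to\mathbb R$ be a bifunction and let $K:Q\to 2^Q$ be a set-valued map. The quasi-equilibrium problem reads

$$(QEP)\qquad \text{find } x\in K(x)\text{ such that } f(x,y)\ge 0\quad\forall y\in K(x).$$

Its model is the quasi-variational inequality defined by an operator $T:Q\to2^{X^*}$,

$$(QVI)\qquad \text{find } x\in K(x)\text{ and } x^*\in T(x)\text{ with } \langle x^*,y-x\rangle\ge0\quad\forall y\in K(x).$$

We write $QEP(f,K)$ and $QVI(T,K)$ for the sets of solutions $x$.

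When $K$ is constant, generalized monotonicity makes weak continuity unnecessary. On a weakly compact convex set, quasimonotonicity and a sign condition along segments are essentially enough. This was shown by Aussel and Hadjisavvas [3] for variational inequalities, and in [7, 11] for bifunctions.

For moving constraints, Aussel, Cotrina and Iusem [2] applied Kakutani's theorem to the solution map of a perturbed dual problem; see also [1]. Their result holds in $\mathbb R^n$, for a properly quasimonotone $f$ and a closed, lower semicontinuous $K$ whose convex values have nonempty interior. In infinite dimension, the general existence theorems known to us rest on one of three properties.

- *Compactness.* Either the underlying set is norm compact [12], or $K$ is continuous along weakly convergent sequences, usually in the sense of Mosco [18, 17]; see also [6, 14].
- *Smallness.* The operator is strongly monotone and $K$ varies slowly enough to produce a contraction [20, 19, 22].
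- *Order.* The solution map is increasing on a lattice [21].

Mosco continuity is a severe condition. It fails for $K(x)=\{y:\|y\|\le1-\|x\|/2\}$ on the unit ball of $\ell^2$. In general it also fails for a budget constraint $\langle p(x),y\rangle\le w(x)$ with a monotone, noncompact price map $p$. Monotonicity removes weak continuity from the objective, and we ask whether it can do the same for the constraints.

Our answer is positive. It concerns the bifunctions described in the abstract, which we call *regular*, on a bounded closed convex subset $Q$ of a separable reflexive space.

1. Let $K(x)=\{y\in Q: g_j(x,y)\le h_j(x),\ j=1,\dots,m\}$, with $g_j$ regular, $h_j$ norm continuous, and Slater's condition at each $x$. If $f$ is regular and all but at most one of $f,g_1,\dots,g_m$ have a property (S) modeled on $(S)_+$, then (QEP) is solvable (Theorem 4.1). In their first argument the bifunctions need only the upper sign property, and no continuity of $K$ is assumed.
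2. Let $K=C\cap M$, with $C$ Mosco continuous and $M$ norm continuous, under a Slater condition that is uniform on weak neighborhoods. All regular problems with property (S) have nonempty, relatively compact solution sets if and only if the unit normals of $M$ are asymptotically quasimonotone (Theorem 4.2).
3. In the same setting, suppose that these normals satisfy a condition of Brezis type, and that $C$ is constant or the fixed points of $K$ form a weakly closed set. Then every regular problem is solvable (Theorem 4.3). This includes Mosco continuous maps, and it applies to balls with nonexpansive centers in Hilbert space (Corollary 4.2).

Two counterexamples mark the limits. A small Lipschitz constant of $K$ for the Hausdorff distance cannot replace quasimonotonicity, and property (S) cannot be dropped for two of the bifunctions.

There are three further restrictions. We assume $f(x,\cdot)$ continuous and impose our hypotheses on all of $X$, so the merely lower semicontinuous bifunctions of [2] are not covered. The map $M$ must have values with nonempty interior. Finally, the equivalence in Theorem 4.2 concerns solvability together with compactness, not solvability alone.

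Several tools are borrowed. Normalized normal operators come from [4] and [2, Section 3.2]; see [13] for their continuity in Banach spaces. Galerkin approximation and regularization by the duality map are standard for mappings of monotone type [10, 5]. In finite dimension, monotonicity of $x\mapsto\nabla_y g_j(x,x)$ was used by Facchinei, Kanzow and Sagratella [15] to analyze an algorithm.

Section 2 fixes the terminology and gives three lemmas on sequences. Section 3 studies the normal operators of bifunctions and of constraint maps. The existence theorems and the counterexamples are in Section 4.

## 2 Preliminaries

From now on $X$ is a separable reflexive real Banach space. We denote by $S^*$ and $B^*$ the unit sphere and the unit ball of $X^*$, and by $B(x,r)$ the closed balls of $X$. The set $Q\subset X$ is nonempty, bounded, closed and convex, with diameter $d$. It is compact and metrizable in the weak topology. Topological terms refer to the norm unless the word "weak" is used.

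Our hypotheses do not depend on the choice of an equivalent norm, so we take $X$ and $X^*$ locally uniformly convex [23, Chapter 32]. Then $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$. The duality map $J$, which is the derivative of $\frac12\|\cdot\|^2$, is continuous, monotone, bounded on $Q$, and of type $(S)_+$ in the sense recalled below.

**Definition 2.1.** A bifunction $f:X\times X\to\mathbb R$ is *regular* if, for all $x,y\in X$:

$(H_1)$ $f(x,x)=0$;

$(H_2)$ $f(x,\cdot)$ is semistrictly quasiconvex, that is, it is quasiconvex and $f(x,y)<f(x,y')$ implies $f(x,z)<f(x,y')$ for all $z\in[y,y'[$;

$(H_3)$ $f(x,\cdot)$ is continuous;

$(H_4)$ $f(x,y)>0$ implies $f(y,x)\le0$ (quasimonotonicity);

$(H_5)$ if $f(z,x)\le0$ for all $z\in\,]x,y[$, then $f(x,y)\ge0$ (upper sign property).

**Definition 2.2.** A bifunction $f$ has *property* (S) if, for every sequence $(x_n)$ in $Q$,

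$$\big(x_n\rightharpoonup x,\quad z_n\to x,\quad f(x_n,z_n)\ge0\ \ \forall n\big)\ \Rightarrow\ x_n\to x .$$

For a regular $f$ we put

$$P_f(x)=\{y\in X:f(x,y)<0\},\qquad L_f(x)=\{y\in X:f(x,y)\le0\}.$$

Both sets are convex, the first is open and the second is closed. By $(H_2)$, $]y',y]\subset P_f(x)$ whenever $y\in P_f(x)$ and $y'\in L_f(x)$. Hence

$$y\in P_f(x)\ \Rightarrow\ \ ]x,y]\subset P_f(x)\ \text{ and }\ L_f(x)=\overline{P_f(x)}. \tag{1}$$

An operator $A:Q\to2^{X^*}$, possibly with some empty values, is called

- *bounded* if its range is bounded;
- *closed* if $x_n\to x$, $v_n\in A(x_n)$ and $v_n\rightharpoonup v$ imply $v\in A(x)$;
- *quasimonotone* if there are no $v\in A(x)$ and $w\in A(y)$ with both $\langle v,y-x\rangle>0$ and $\langle w,x-y\rangle>0$;
- *asymptotically quasimonotone* if $x_n\rightharpoonup x$ and $v_n\in A(x_n)$ imply $\liminf\langle v_n,x_n-x\rangle\ge0$;
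- *of type* $(S)_+$ if $x_n\rightharpoonup x$, $v_n\in A(x_n)$ and $\limsup\langle v_n,x_n-x\rangle\le0$ imply $x_n\to x$.

In degree theory the fourth property is itself called quasimonotonicity [5]. Every bounded operator of type $(S)_+$ has it. The sum of an asymptotically quasimonotone operator and an operator of type $(S)_+$ is of type $(S)_+$.

**Remark 2.1.** If $T:X\to X^*$ is quasimonotone and hemicontinuous, then $\langle T(x),y-x\rangle$ is a regular bifunction. It has property (S) if $T$ is bounded and of type $(S)_+$ on $Q$.

If $\psi:X\to\mathbb R$ is convex and continuous and $\varphi=\frac12\|\cdot\|^2+\psi$, then $\varphi(y)-\varphi(x)$ is regular and has property (S). Indeed, $\varphi(x_n)\le\varphi(z_n)\to\varphi(x)$ and the weak lower semicontinuity of $\psi$ give $\limsup\|x_n\|\le\|x\|$.

**Lemma 2.1.** *Let $x_n\rightharpoonup x$, and let $(u_n)$ be a bounded sequence in $X^*$ with $\limsup\langle u_n,x_n-x\rangle>0$. Then there are $c>0$ and a subsequence along which $\langle u_n,x_n-x_k\rangle>c$ for all $n\ne k$.*

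*Proof.* Pass to a subsequence such that, for some $c>0$ and $u\in X^*$, we have $u_n\rightharpoonup u$, $\langle u_n,x_n-x\rangle>3c$ and $|\langle u,x_n-x\rangle|<c$. By weak convergence we can select indices recursively so that, for $n<k$,

$$|\langle u_n,x_k-x\rangle|<c,\qquad|\langle u_k-u,x_n-x\rangle|<c.$$

Then $|\langle u_n,x_k-x\rangle|<2c$ for all $n\ne k$, and the conclusion follows by subtraction. □

In the next lemma the numbers $\alpha_n$ may tend to zero at any speed. This is what will allow one bifunction without property (S).

**Lemma 2.2.** *Let $A$ be quasimonotone, let $x_n\rightharpoonup x$ in $Q$, and let $v_n\in\{0\}\cup\mathbb R_+A(x_n)$. Suppose that $(q_n)$ is bounded in $X^*$, that $\alpha_n>0$, and that*

$$\langle v_n+\alpha_nq_n,\,x_k-x_n\rangle\ge0\quad\forall n,k.$$

*Then $\limsup\langle q_n,x_n-x\rangle\le0$. In particular, every bounded quasimonotone operator is asymptotically quasimonotone.*

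*Proof.* Otherwise Lemma 2.1 gives $n\ne k$ such that $\langle v_n,x_k-x_n\rangle\ge\alpha_n\langle q_n,x_n-x_k\rangle>0$, and likewise with $n$ and $k$ exchanged. This contradicts quasimonotonicity. For the last assertion take $q_n=-v_n$ and $\alpha_n=1$. □

The *mixture* of finitely many operators $A_j$ assigns to $x$ all convex combinations $\sum_{j\in I}\lambda_jv_j$, where $I$ is a nonempty set of indices and $v_j\in A_j(x)$ for $j\in I$.

**Lemma 2.3.** *Each of the following properties passes from finitely many bounded operators to their mixture: being asymptotically quasimonotone, being of type $(S)_+$, being closed with convex values.*

*Proof.* Let $x_n\rightharpoonup x$, and let $\sum_j\lambda_{jn}v_{jn}$ belong to the mixture at $x_n$. Every subsequence has a further subsequence along which $I$ is fixed, $\lambda_{jn}\to\lambda_j$, $v_{jn}\rightharpoonup v_j$ and $\langle v_{jn},x_n-x\rangle\to a_j$.

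In the first two cases all $a_j$ are nonnegative, which settles the first. In the second case, $\sum\lambda_ja_j\le0$ forces some $a_j$ to vanish, so that $x_n\to x$ along this subsequence. In the third case, $x_n\to x$ gives $v_j\in A_j(x)$ for $j\in I$. Moreover the mixture at $x$ is then the convex hull of $\bigcup_jA_j(x)$. □

## 3 Normal operators

### 3.1 Variational formulation of quasi-equilibrium problems

The upper sign property concerns segments only. Together with quasimonotonicity, it nevertheless controls the sublevel sets on a whole weak neighborhood.

**Lemma 3.1.** *Let $f$ be regular, $x\in Q$ and $y\in P_f(x)$. There are $z\in\,]x,y[$, $r>0$ and a weakly open neighborhood $U$ of $x$ in $Q$ such that $B(z,r)\subset L_f(x')$ for all $x'\in U$.*

*Proof.* After a translation we may assume $x=0$. Let $(U_k)$ be a decreasing base of weakly open neighborhoods of $x$ in $Q$, and put

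$$A_k=\bigcap_{x'\in U_k}L_f(x'),\qquad A=\bigcup_kA_k,\qquad V=\{w\in X:f(w,x)>0\}.$$

The sets $A_k$ are closed, convex and increasing, so $A$ is convex. If $w\in V$, then $x$ lies outside the weakly closed set $L_f(w)$. Thus $f(w,\cdot)>0$ on some $U_k$, and $w\in A_k$ by $(H_4)$. Hence $V\subset A$.

By $(H_5)$, $V$ meets $]0,y'[$ for every $y'\in P_f(x)$. Using (1), we find $0<2t'<t<1$ with $t'y,\,ty\in V$. Put $z=\frac t2y$.

We claim that $A-z$ is absorbing. Given $e\in X$, choose $\delta>0$ with $y+\delta e\in P_f(x)$, and then $\tau\in\,]0,1[$ with $\tau(y+\delta e)\in V$. For small $\theta>0$ the number $\sigma=(t/2-\theta\tau)/(1-\theta)$ lies in $[t',t]$. Therefore

$$z+\theta\tau\delta e=\theta\,\tau(y+\delta e)+(1-\theta)\,\sigma y\in A,$$

which proves the claim.

It follows that $X=\bigcup_{j,k}j(A_k-z)$. By Baire's theorem some $A_k$ has an interior point $a$. By the claim, $z+\theta(z-a)\in A_{k'}$ for some $\theta>0$ and $k'\ge k$. So $z$ is interior to $A_{k'}$, and we take $U=U_{k'}$. □

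Let $f$ be regular, and let $\Phi\subset Q$ be a closed set on which $P_f$ has nonempty values. A pair $(z,r)$ with $r>0$ is *admissible at* $x\in\Phi$ if $B(z,r)\subset L_f(x')$ for all $x'\in\Phi$ sufficiently close to $x$ in norm. The *normal operator of $f$ on $\Phi$* is

$$D(x)=\{v\in B^*:\ \langle v,z-x\rangle\le-r\ \text{ for all }(z,r)\text{ admissible at }x\},$$

with $D(x)=\emptyset$ for $x\notin\Phi$.

**Proposition 3.1.** *The operator $D$ is closed, and has nonempty convex values on $\Phi$. Moreover:*

i) *if $x_n\rightharpoonup x$, $v_n\in D(x_n)$ and $y\in P_f(x)$, then $\limsup\langle v_n,z-x_n\rangle<0$ for some $z\in\,]x,y[$;*

ii) *if $v\in D(x)$, then $\langle v,\cdot-x\rangle$ is negative on $P_f(x)$ and nonpositive on $L_f(x)$;*

iii) *$D$ is quasimonotone;*

iv) *if $f$ has property (S), then $D$ is of type $(S)_+$.*

*Proof.* Let $x\in\Phi$. Separating $x$ from $P_f(x)$ and using (1), we obtain $v\in S^*$ with $\langle v,\cdot-x\rangle\le0$ on $L_f(x)$. This $v$ belongs to $D(x)$. Convexity is clear. A pair that is admissible at $x$ is admissible at all nearby points of $\Phi$, so $D$ is closed.

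i) The pair $(z,r)$ given by Lemma 3.1 is admissible at $x_n$ for all large $n$.

ii) Apply i) to a constant sequence, and then use (1).

iii) Let $v\in D(x)$, $w\in D(y)$ and $\langle v,y-x\rangle>0$. Then $f(x,y)>0$ by ii). Hence $x\in L_f(y)$, and ii) gives $\langle w,x-y\rangle\le0$.

iv) Let $x_n\rightharpoonup x$, $v_n\in D(x_n)$ and $\limsup\langle v_n,x_n-x\rangle\le0$. Put $r_n=\max\{\langle v_n,x_n-x\rangle,0\}+1/n$, so that $r_n\to0$. The pair $(x,r_n)$ is not admissible at $x_n$. So there are $x_n'\in\Phi$ and $z_n\in B(x,r_n)$ with $\|x'_n-x_n\|<1/n$ and $f(x_n',z_n)>0$. Property (S) gives $x_n'\to x$, whence $x_n\to x$. □

Now let $g_1,\dots,g_m$ be regular bifunctions and $h_1,\dots,h_m:Q\to\mathbb R$ continuous functions. Consider the map

$$K(x)=\{y\in Q:\ g_j(x,y)\le h_j(x),\ j=1,\dots,m\} \tag{2}$$

under Slater's condition

$$\forall x\in Q\ \ \exists y\in Q:\quad g_j(x,y)<h_j(x),\quad j=1,\dots,m. \tag{3}$$

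Put $g_0=f$, and define

$$\Phi_0=\{x\in Q:h_j(x)\ge0\ \ \forall j\ge1\},\qquad \Phi_j=\{x\in Q:h_j(x)\le0\}\quad(j\ge1).$$

These closed sets cover $Q$, and $\Phi_0$ is the set of fixed points of $K$. For $j\ge1$, condition (3) shows that $P_{g_j}$ has nonempty values on $\Phi_j$.

If $P_f(x)=\emptyset$ for some $x\in\Phi_0$, then $x$ solves (QEP). Otherwise (QEP) reduces to a variational inequality on the fixed set $Q$.

**Proposition 3.2.** *Let $f$ be regular, assume (3), and suppose that $P_f$ has nonempty values on $\Phi_0$. Let $D_j$ be the normal operator of $g_j$ on $\Phi_j$, and let $F$ be the mixture of $D_0,\dots,D_m$. Then $F$ is bounded, closed and asymptotically quasimonotone, with nonempty convex values on $Q$. If $w\in F(x)$ and $\langle w,y-x\rangle\ge0$ for all $y\in Q$, then $x\in QEP(f,K)$.*

*Proof.* The properties of $F$ follow from Proposition 3.1 and Lemmas 2.2 and 2.3. Write $w=\sum_{j\in I}\lambda_jv_j$ with $\lambda_j>0$ and $v_j\in D_j(x)$.

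If $0\notin I$, the point $y$ of (3) lies in $P_{g_j}(x)$ for every $j\in I$. Proposition 3.1 ii) then gives $\langle w,y-x\rangle<0$, which is impossible. Thus $0\in I$. Consequently $x\in K(x)$, and $h_j(x)=0$ for $j\in I\setminus\{0\}$.

Let $y\in K(x)$. For $j\in I\setminus\{0\}$ we have $y\in L_{g_j}(x)$, so $\langle v_j,y-x\rangle\le0$. Hence $\langle v_0,y-x\rangle\ge0$, and therefore $f(x,y)\ge0$. □

### 3.2 Quasimonotone constraint maps

We turn to conditions which do not refer to a description of $K$ by inequalities. Let $K(x)=C(x)\cap M(x)$, where $C:Q\to2^Q$ and $M:Q\to2^X$ have nonempty closed convex values. We use the following assumptions.

$(K_1)$ $C$ is Mosco continuous. That is, if $x_n\rightharpoonup x$, then $\operatorname{dist}(y,C(x_n))\to0$ for every $y\in C(x)$, and all weak cluster points of sequences $y_n\in C(x_n)$ lie in $C(x)$.

$(K_2)$ $M$ is lower semicontinuous and has a closed graph, both for the norm topology.

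$(K_3)$ For each $x\in Q$ there are $y\in C(x)$, $\rho>0$ and a weak neighborhood $U$ of $x$ in $Q$ such that $B(y,\rho)\subset M(x')$ for all $x'\in U$.

**Lemma 3.2.** *Under $(K_1)$ and $(K_3)$ there are $\rho>0$ and weak-to-norm continuous selections $s_0,s_1,\dots$ of $C$ such that, for all $x\in Q$, we have $B(s_0(x),\rho)\subset M(x)$ and the points $s_k(x)$ are dense in $C(x)$.*

*Proof.* Let $p_z(x)$ be the point of $C(x)$ nearest to $z$. If $x_n\rightharpoonup x$, then $\limsup\|z-p_z(x_n)\|\le\|z-p_z(x)\|$, and the weak cluster points of $(p_z(x_n))$ lie in $C(x)$. So $p_z(x_n)$ converges to $p_z(x)$ weakly, and then strongly.

For $k\ge1$ take $s_k=p_{z_k}$, with $(z_k)$ dense in $X$. Density in $C(x)$ follows from $\|p_z(x)-y\|\le2\|z-y\|$ for $y\in C(x)$.

In $(K_3)$ we can shrink $U$ so that $B(p_y(x'),\rho/2)\subset M(x')$ for $x'\in U$. Finitely many such neighborhoods cover $Q$. Combining the corresponding maps $p_y$ by a weakly continuous partition of unity, and keeping the smallest radius, we obtain $s_0$. □

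Let $\Phi=\{x\in Q:x\in K(x)\}$. Under $(K_1)$ and $(K_2)$ this set is closed. The *normal operator of $M$* is

$$N_M(x)=\{u\in S^*:\ \langle u,y-x\rangle\le0\ \ \forall y\in M(x)\}\qquad(x\in\Phi),$$

with empty values outside $\Phi$. The same formula, with the same $\Phi$, defines $N_{M'}$ for any convex-valued map $M'\supset M$.

**Definition 3.1.** The map $M$ is *(asymptotically) quasimonotone* if $N_M$ is. It is *of type* (P) if the relations $x_n\rightharpoonup x$, $u_n\in N_M(x_n)$ and $\limsup\langle u_n,x_n-x\rangle\le0$ imply

$$x\in M(x)\quad\text{and}\quad\limsup\langle u_n,y-x_n\rangle\le0\quad\forall y\in M(x). \tag{4}$$

Thus $M$ is quasimonotone when, for any two points $x,y\in\Phi$, either $y-x$ is tangent to $M(x)$ at $x$, or $x-y$ is tangent to $M(y)$ at $y$. Type (P) is modeled on the pseudomonotonicity of Brezis [8].

**Proposition 3.3.** *Assume $(K_1)$–$(K_3)$. If $M$ is Mosco continuous, or if $N_M$ is of type $(S)_+$, then $M$ is of type (P). Furthermore, $M$ is asymptotically quasimonotone in each of the following cases:*

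i) *$M$ is of type (P);*

ii) *$M$ is quasimonotone;*

iii) *the range of $N_M$ is relatively compact;*

iv) *$M=M_1\cap\dots\cap M_m$, where each $M_j$ is convex-valued and asymptotically quasimonotone.*

*Proof.* Take a sequence as in the definition of type (P). Under either of the first two hypotheses, $x\in M(x)$ and $\operatorname{dist}(y,M(x_n))\to0$ for $y\in M(x)$. This gives (4).

For i), if $\langle u_n,x_n-x\rangle$ had a negative limit along a subsequence, then (4) with $y=x$ would be violated. Case ii) is Lemma 2.2. In case iii), $\langle u_n,x_n-x\rangle\to0$.

For iv), let $u\in N_M(x)$. The sets $M_j(x)$ all contain $B(s_0(x),\rho)$. By the sum rule for normal cones, $u=\sum_j u_j$ with $u_j$ normal to $M_j(x)$ at $x$, and

$$\rho\sum_j\|u_j\|\le\sum_j\langle u_j,x-s_0(x)\rangle=\langle u,x-s_0(x)\rangle\le d.$$

So $u$ is an element of the mixture of the $N_{M_j}$ multiplied by a number in $[1,d/\rho]$. Lemma 2.3 applies. □

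**Remark 3.1.** In case iii) the sets may move in any norm continuous way. For example, let $\Omega\subset\mathbb R^N$ be bounded and open, let $X=W_0^{1,p}(\Omega)$ with $N<p<\infty$, and let $C\equiv Q\ni0$. Take the implicit obstacle constraint $M(x)=\{y:y\le\Psi(x)\}$, where $\Psi:Q\to C(\overline\Omega)$ is continuous and $\Psi\ge1$.

An element $u\in N_M(x)$ is represented by a positive measure of mass at most $\langle u,x\rangle$. Such functionals form a relatively compact subset of $X^*$, because $X$ embeds compactly in $C(\overline\Omega)$. The map $\Psi$ need not be compact, increasing or Lipschitz.

## 4 Existence of quasi-equilibria

As in [2], we combine a stability result with a fixed point argument. Here the fixed point theorem is applied only on norm compact sets, and the stability result concerns only sequences of fixed points of $K$.

**Proposition 4.1.** *Assume $(K_1)$–$(K_3)$. Let $x_n\in\Phi$ with $x_n\rightharpoonup x$, and let $E_n\subset C(x_n)$ be convex sets containing $x_n,s_0(x_n),\dots,s_n(x_n)$. Let $(w_n)$ be a bounded sequence in $X^*$ such that*

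$$\langle w_n,y-x_n\rangle\ge0\quad\forall y\in E_n\cap M(x_n).$$

*Then $x\in C(x)$, and there is a bounded sequence $u_n\in\{0\}\cup\mathbb R_+N_M(x_n)$ such that*

$$\langle w_n+u_n,y-x_n\rangle\ge0\quad\forall y\in E_n, \tag{5}$$

$$\liminf\langle w_n+u_n,y-x_n\rangle\ge0\quad\forall y\in C(x). \tag{6}$$

*Moreover:*

i) *if $M$ is asymptotically quasimonotone, then $\limsup\langle w_n,x_n-x\rangle\le0$;*

ii) *if $x_n\to x$, then $x\in K(x)$ and $\liminf\langle w_n,y-x_n\rangle\ge0$ for all $y\in K(x)$.*

*Proof.* We have $x\in C(x)$ by $(K_1)$. Since $E_n$ meets the interior of $M(x_n)$, the sum rule for normal cones gives $u_n$ satisfying (5). Taking $y=s_0(x_n)$ we get

$$\rho\|u_n\|\le\langle u_n,x_n-s_0(x_n)\rangle\le\langle w_n,s_0(x_n)-x_n\rangle\le d\,\|w_n\|,$$

so $(u_n)$ is bounded. By Lemma 3.2, $\operatorname{dist}(y,E_n)\to0$ for every $y\in C(x)$, and (6) follows.

For i), take $y=x$ in (6) and use $\liminf\langle u_n,x_n-x\rangle\ge0$.

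For ii), assumption $(K_2)$ gives $x\in M(x)$ and $\limsup\langle u_n,y-x_n\rangle\le0$ for $y\in M(x)$. We conclude by (6). □

**Proposition 4.2.** *Assume $(K_1)$–$(K_3)$, and let $M$ be asymptotically quasimonotone. Let $F$ be a bounded closed operator of type $(S)_+$ with nonempty convex values on $\Phi$. Then $QVI(F,K)\ne\emptyset$.*

*Proof.* Fix $n$, and put

$$E_n(x)=\operatorname{conv}\{s_0(x),\dots,s_n(x)\},\qquad K_n(x)=E_n(x)\cap M(x).$$

The closed convex hull $Y$ of $s_0(Q)\cup\dots\cup s_n(Q)$ is a norm compact subset of $Q$. The set $Z=\{x\in Y:x\in K_n(x)\}$ is closed and contained in $\Phi$.

We first show that $QVI(F,K_n)\neq\emptyset$. Suppose the contrary, and let $x\in Z$. The set $F(x)$ is convex and weakly compact. By the minimax theorem there is $y=\sum_ka_ks_k(x)\in K_n(x)$, a convex combination, such that

$$\max_{w\in F(x)}\langle w,y-x\rangle<0 .$$

Put $\sigma=\sum_ka_ks_k$ and $s^x=(1-t)\sigma+ts_0$. We choose $t\in\,]0,1[$ so small that this inequality remains true with $s^x(x)$ in place of $y$.

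By $(K_2)$, $\operatorname{dist}(\sigma(x'),M(x'))<t\rho$ for $x'$ near $x$. Since $B(s_0(x'),\rho)\subset M(x')$, this implies $s^x(x')\in K_n(x')$. As $F$ is bounded and closed, we also have $\langle w,s^x(x')-x'\rangle<0$ for all $x'\in Z$ near $x$ and all $w\in F(x')$.

Cover $Y$ by finitely many open neighborhoods of this kind and by $Y\setminus Z$, to which we attach the map $s_0$. A partition of unity yields a continuous selection $s:Y\to Y$ of $K_n$ such that $\langle w,s(x)-x\rangle<0$ for all $x\in Z$ and $w\in F(x)$. By Schauder's theorem $s$ has a fixed point. This point lies in $Z$, a contradiction.

So there are $x_n\in QVI(F,K_n)$, with associated $w_n\in F(x_n)$. Along a subsequence, $x_n\rightharpoonup x$ and $w_n\rightharpoonup w$. Proposition 4.1 i) and condition $(S)_+$ give $x_n\to x$, so $w\in F(x)$. By Proposition 4.1 ii), $x\in QVI(F,K)$. □

We can now prove the existence theorem for constraints given by quasimonotone bifunctions.

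**Theorem 4.1.** *Let $Q$ be a nonempty bounded closed convex subset of a separable reflexive Banach space, and let $K$ be given by (2). Suppose that*

i) *the bifunctions $f,g_1,\dots,g_m$ are regular;*

ii) *all but at most one of them have property (S);*

iii) *the functions $h_1,\dots,h_m$ are norm continuous, and Slater's condition (3) holds.*

*Then $QEP(f,K)$ is nonempty.*

*Proof.* We may assume that $P_f$ has nonempty values on $\Phi_0$. Let $D_0,\dots,D_m$ and $F$ be as in Proposition 3.2. The operator $F+\frac1nJ$ is of type $(S)_+$. Applying Proposition 4.2 with $C\equiv Q$ and $M\equiv X$, we find $x_n\in Q$ and $w_n=\sum_j\lambda_{jn}v_{jn}\in F(x_n)$ such that

$$\langle w_n+\tfrac1nJx_n,\,y-x_n\rangle\ge0\quad\forall y\in Q. \tag{7}$$

Here $v_{jn}\in D_j(x_n)$, and absent terms are given weight zero. Along a subsequence, $x_n\rightharpoonup x$ and $w_n\rightharpoonup w$.

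Choose $k\in\{0,\dots,m\}$ such that $g_j$ has property (S) for every $j\ne k$. Put

$$v_n=\lambda_{kn}v_{kn},\qquad\alpha_n=\frac1n+\sum_{j\ne k}\lambda_{jn},\qquad q_n=\frac1{\alpha_n}\Big(\frac1nJx_n+\sum_{j\ne k}\lambda_{jn}v_{jn}\Big).$$

The operator $D_k$ is quasimonotone, so (7) and Lemma 2.2 give $\limsup\langle q_n,x_n-x\rangle\le0$.

On the other hand, $q_n$ belongs at $x_n$ to the mixture of $J$ and the operators $D_j$ with $j\ne k$. This mixture is of type $(S)_+$ by Proposition 3.1 iv) and Lemma 2.3. Hence $x_n\to x$ and $w\in F(x)$.

Passing to the limit in (7), we get $\langle w,y-x\rangle\ge0$ for all $y\in Q$. By Proposition 3.2, $x\in QEP(f,K)$. □

The next theorem shows that asymptotic quasimonotonicity is exactly the condition on $M$ which yields existence together with compactness.

**Theorem 4.2.** *Let $K=C\cap M$ satisfy $(K_1)$–$(K_3)$. The following statements are equivalent:*

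i) *$M$ is asymptotically quasimonotone;*

ii) *$QEP(f,K)$ is nonempty and relatively compact for every regular bifunction $f$ with property (S);*

iii) *$QEP(f,K)$ is relatively compact whenever $f(x,y)=\varphi(y)-\varphi(x)$, with $\varphi=\frac12\|\cdot\|^2+\psi$ and $\psi$ convex and Lipschitz on $X$.*

*Proof.* i) ⇒ ii). If $P_f(x)=\emptyset$ for some $x\in\Phi$, then $x$ is a solution. Otherwise let $D$ be the normal operator of $f$ on $\Phi$. By Propositions 3.1 and 4.2, $QVI(D,K)$ is nonempty. It is contained in $QEP(f,K)$ by Proposition 3.1 ii).

For compactness, let $x_n\in QEP(f,K)$ with $x_n\rightharpoonup x$. It suffices to find a strongly convergent subsequence. If $P_f(x_n)=\emptyset$ for infinitely many $n$, apply property (S) with $z_n=x$.

Otherwise, for large $n$, separate $P_f(x_n)$ from $K(x_n)$. Since $x_n$ lies in the closure of both sets, we get $w_n\in S^*$ such that $\langle w_n,\cdot-x_n\rangle$ is negative on $P_f(x_n)$ and nonnegative on $K(x_n)$. By Proposition 4.1 i) with $E_n=C(x_n)$,

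$$t_n:=\max\{\langle w_n,x_n-x\rangle,0\}\to0.$$

Choose unit vectors $e_n$ with $\langle w_n,e_n\rangle=1$, and put $z_n=x+t_ne_n$. Then $\langle w_n,z_n-x_n\rangle\ge0$, so $f(x_n,z_n)\ge0$. Property (S) gives $x_n\to x$.

ii) ⇒ iii). This follows from Remark 2.1.

iii) ⇒ i). Suppose that i) fails. Applying Lemma 2.1 to the opposites of the normals, we obtain $c>0$, $x_n\in\Phi$ and $u_n\in N_M(x_n)$ such that $\langle u_n,x_k-x_n\rangle>c$ for $n\ne k$. In particular $\|x_k-x_n\|>c$.

Choose $\Lambda>0$ with $\Lambda c\ge d\,\sup_n\|Jx_n\|$, and define the convex Lipschitz function

$$\psi(y)=\sup_n\,\langle-\Lambda u_n-Jx_n,\ y-x_n\rangle .$$

At $y=x_k$ the term of index $k$ vanishes and the others are negative. Hence $-\Lambda u_k-Jx_k\in\partial\psi(x_k)$, and so $-\Lambda u_k\in\partial\varphi(x_k)$. It follows that $x_k$ minimizes $\varphi$ on $M(x_k)$. Every $x_k$ is therefore a solution, and iii) fails. □

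With a uniform Slater point, we may thus allow any number of constraints without property (S), together with a Mosco continuous constraint.

**Corollary 4.1.** *Let $C$ satisfy $(K_1)$. For $j=1,\dots,m$, let $h_j:Q\to\mathbb R$ and $g_j:Q\times X\to\mathbb R$ be continuous. Suppose that each $g_j$ is convex in its second argument, vanishes on the diagonal and is quasimonotone on $Q$. Suppose also that there are $x_0\in\bigcap_{x\in Q}C(x)$ and $\rho>0$ with $g_j(x,y)<h_j(x)$ for all $j$, $x\in Q$ and $y\in B(x_0,\rho)$. Put*

$$K(x)=\{y\in C(x):g_j(x,y)\le h_j(x),\ j=1,\dots,m\}.$$

*Then $QEP(f,K)\ne\emptyset$ for every regular $f$ with property (S).*

*Proof.* Let $M_j(x)=\{y\in X:g_j(x,y)\le h_j(x)\}$ and $M=\bigcap_jM_j$. Then $(K_3)$ holds and $M$ has a closed graph. If $y\in M(x)$ and $0<t<1$, the point $(1-t)y+tx_0$ satisfies all the inequalities strictly, so it lies in $M(x')$ for $x'$ near $x$. This proves $(K_2)$.

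If $u\in N_{M_j}(x)$, then $x$ is not interior to $M_j(x)$, so $h_j(x)=0$. Hence $\langle u,y-x\rangle>0$ implies $g_j(x,y)>0$, and $M_j$ is quasimonotone. Apply Lemma 2.2, Proposition 3.3 iv) and Theorem 4.2. □

For maps of type (P), the objective needs no property (S).

**Theorem 4.3.** *Let $K=C\cap M$ satisfy $(K_1)$–$(K_3)$, with $M$ of type (P). Suppose that $C$ is constant or that $\Phi$ is weakly closed. Then $QEP(f,K)\ne\emptyset$ for every regular bifunction $f$.*

*Proof.* We may assume that $P_f$ has nonempty values on $\Phi$. Let $D$ be the normal operator of $f$ on $\Phi$. By Proposition 3.1 and Lemma 2.2, $D+\frac1nJ$ is of type $(S)_+$. Propositions 3.3 and 4.2 give $x_n\in QVI(D+\frac1nJ,K)$, with associated elements $w_n=v_n+\frac1nJx_n$, where $v_n\in D(x_n)$.

Pass to a subsequence with $x_n\rightharpoonup x$, and let $(u_n)$ be given by Proposition 4.1 with $E_n=C(x_n)$. Take $y=x$ in (6). Since $D$ is asymptotically quasimonotone, we obtain

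$$\limsup\langle u_n,x_n-x\rangle\le0. \tag{8}$$

After a further extraction, $\langle Jx_n,x_n-x\rangle\to b\ge0$. We may also assume that either all $u_n$ vanish, or none does and $\langle u_n/\|u_n\|,x_n-x\rangle\to a$.

We claim that (4) holds for $(u_n)$. If the $u_n$ are nonzero and $a\le0$, this follows from type (P) and the boundedness of $(u_n)$.

In the remaining cases, either $u_n=0$ for all $n$, or $a>0$. Then $u_n\to0$ by (8), and it only remains to check that $x\in M(x)$. This is clear if $\Phi$ is weakly closed. If $C$ is constant, then (5) allows us to apply Lemma 2.2 with

$$\alpha_n=\tfrac1n+\|u_n\|,\qquad q_n=\alpha_n^{-1}\big(\tfrac1nJx_n+u_n\big).$$

We get $\limsup\langle q_n,x_n-x\rangle\le0$. But $q_n$ is either $Jx_n$, or a convex combination of $Jx_n$ and $u_n/\|u_n\|$, in which case $a>0$. This forces $b=0$. So $x_n\to x$ and $x\in M(x)$, which proves the claim.

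From (4) and (6) we obtain $x\in K(x)$ and

$$\liminf\langle v_n,z-x_n\rangle\ge0\quad\forall z\in K(x).$$

If $f(x,y)<0$ for some $y\in K(x)$, then Proposition 3.1 i) gives a point $z\in\,]x,y[\,\subset K(x)$ which violates this inequality. Hence $x\in QEP(f,K)$. □

The case $M\equiv X$ is that of a Mosco continuous map. In $\mathbb R^n$ it gives the conclusion of [2, Theorem 4.1] for regular bifunctions, without proper quasimonotonicity, interior points, or closedness in the first argument. The next application goes beyond Mosco continuity.

**Corollary 4.2.** *Let $X$ be a separable Hilbert space, let $c:Q\to Q$ be nonexpansive, let $r>0$, and put $K(x)=Q\cap B(c(x),r)$. Then $QEP(f,K)\ne\emptyset$ for every regular $f$. In particular $QVI(T,K)\neq\emptyset$ for every hemicontinuous quasimonotone $T:X\to X$.*

*Proof.* The map $u(x)=x-c(x)$ satisfies

$$2\langle u(x)-u(x'),x-x'\rangle\ge\|u(x)-u(x')\|^2, \tag{9}$$

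and it has a zero $x_0\in Q$ by Browder's fixed point theorem [9]. Put $C\equiv Q$ and

$$M(x)=\{y\in X:\ 2\langle u(x),y-x\rangle\le r^2-\|u(x)\|^2\}.$$

Expanding $\|y-x+u(x)\|^2$ shows that $K(x)\subset Q\cap M(x)$. These two maps have the same fixed points, so it suffices to solve the problem for $Q\cap M$.

Choose $\rho>0$ with $2\rho d<r^2$. By (9) with $x'=x_0$, every $y\in B(x_0,\rho)$ satisfies strictly the inequality defining $M(x)$. This gives $(K_3)$, and also $(K_2)$ as in Corollary 4.1.

The set $N_M(x)$ equals $\{u(x)/r\}$ if $\|u(x)\|=r$, and is empty otherwise. Suppose that $x_n\rightharpoonup x$, $\|u(x_n)\|=r$ and $\limsup\langle u(x_n),x_n-x\rangle\le0$. Then $u(x_n)\to u(x)$ by (9). So $\|u(x)\|=r$, and (4) follows. Thus $M$ is of type (P), and Theorem 4.3 applies. □

We finish with the two counterexamples. The first uses a variant of Kakutani's fixed point free map [16].

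**Example 4.1** (quasimonotonicity of the constraint cannot be dropped). For $\xi\in\ell^2$, let $G(\xi)$ be the vector $(1-\|\xi\|,\xi_1,\xi_2,\dots)$ divided by its norm, which is at least $1/\sqrt2$. The map $G$ is $2$-Lipschitz. It has no fixed point, since such a point would have norm one and be invariant under the shift.

Let $X=\mathbb R\times\ell^2$, $Q=[-1,1]\times B(0,1)$ and $0<\alpha\le1/4$. Put

$$K(t,\xi)=\{(s,\eta)\in Q:\ s\le\tfrac12+\alpha\langle G(\xi),\eta\rangle\}.$$

This map is $2\alpha$-Lipschitz for the Hausdorff distance, and all its values contain the ball of radius $1/4$ centered at the origin. Let $a=(1+1/\alpha,0)$ and $f(x,y)=\|y-a\|^2-\|x-a\|^2$. This bifunction is regular and has property (S).

The point of $K(t,\xi)$ nearest to $a$ has the form $(\frac12+\alpha\beta,\ \beta G(\xi))$, where $\beta\in[-1,1]$ minimizes $(\frac12+\frac1\alpha-\alpha\beta)^2+\beta^2$. Half the derivative of this function is $\beta-1-\alpha(\frac12-\alpha\beta)<0$, so $\beta=1$. A solution would therefore satisfy $\xi=G(\xi)$. Hence $QEP(f,K)=\emptyset$, however small $\alpha$ is.

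**Example 4.2** (two exceptions to property (S) cannot be allowed). In $X=\mathbb R\times\ell^2$ let

$$Q=\Big\{(b,\xi):\ b\ge0,\ \ \xi_n\ge0\ \forall n,\ \ b+\sum_n\xi_n\le1\Big\}.$$

Let $\Sigma=\{-1,0\}\cup\{1/n:n\ge1\}$. To $x=(b,\xi)\in Q$ we associate the probability measure $\mu_x$ on $\Sigma$ with mass $b$ at $-1$, mass $\xi_n$ at $1/n$, and the remaining mass at $0$. The functions

$$\ell(x)=\int t\,d\mu_x,\qquad\varphi(x)=\int(t^2-3t)\,d\mu_x$$

are restrictions of continuous linear functionals on $X$. Put

$$f(x,y)=\varphi(y-x),\qquad K(x)=\{y\in Q:\ \ell(y)\le\tfrac12-\|\xi\|\}.$$

This is a map of the form (2), with $m=1$ and $g_1(x,y)=\ell(y-x)$. Both bifunctions are regular, and $(1,0)$ is a uniform Slater point.

Suppose that $x=(b,\xi)$ is a solution, and let $\tau=\frac12-\|\xi\|\in[-\frac12,\frac12]$. Let $a\le\tau\le a'$ be the points of $\Sigma$ nearest to $\tau$ on each side, with $a=a'$ if $\tau\in\Sigma$. We have

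$$t^2-3t=(t-a)(t-a')+(a+a'-3)t-aa'.$$

On $\Sigma$ the first term is positive except at $a$ and $a'$, and $a+a'-3<0$. Since $x$ minimizes $\varphi$ on $K(x)$, the measure $\mu_x$ is the one carried by $\{a,a'\}$ with mean $\tau$.

If $\tau\le0$, this gives $\xi=0$, and so $\tau=\frac12$. If $\tau>0$, then $\xi$ has at most two nonzero entries, with sum one. In that case $\|\xi\|\ge1/\sqrt2$, and so $\tau<0$. Both cases are contradictory, and $QEP(f,K)=\emptyset$.

The same example shows that type (P) cannot be replaced by quasimonotonicity in Theorem 4.3.

## References

[1] D. Aussel and J. Cotrina, *Quasimonotone quasivariational inequalities: existence results and applications*, J. Optim. Theory Appl., 158 (2013), 637-652.

[2] D. Aussel, J. Cotrina and A. Iusem, *An existence result for quasi-equilibrium problems*, J. Convex Anal., 24 (2017), 55-66. Numbering refers to the preprint *Existence results for quasi-equilibrium problems* (2014).

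[3] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl., 121 (2004), 445-450.

[4] D. Aussel and N. Hadjisavvas, *Adjusted sublevel sets, normal operator and quasiconvex programming*, SIAM J. Optim., 16 (2005), 358-367.

[5] J. Berkovits and V. Mustonen, *On the topological degree for mappings of monotone type*, Nonlinear Anal., 10 (1986), 1373-1383.

[6] M. Bianchi, G. Kassay and R. Pini, *Brezis pseudomonotone bifunctions and quasi equilibrium problems via penalization*, J. Global Optim., 82 (2022), 483-498.

[7] M. Bianchi and R. Pini, *Coercivity conditions for equilibrium problems*, J. Optim. Theory Appl., 124 (2005), 79-92.

[8] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, 18 (1968), 115-175.

[9] F. E. Browder, *Fixed-point theorems for noncompact mappings in Hilbert space*, Proc. Nat. Acad. Sci. U.S.A., 53 (1965), 1272-1276.

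[10] F. E. Browder, *Fixed point theory and nonlinear problems*, Bull. Amer. Math. Soc., 9 (1983), 1-39.

[11] M. Castellani and M. Giuli, *Refinements of existence results for relaxed quasimonotone equilibrium problems*, J. Global Optim., 57 (2013), 1213-1227.

[12] M. Castellani and M. Giuli, *Existence of quasiequilibria in metric vector spaces*, J. Math. Anal. Appl., 484 (2020), 123751.

[13] M. Castellani and M. Giuli, *A continuity result for the adjusted normal cone operator*, arXiv:2301.11957 (2023).

[14] J. Cotrina, A. Hantoute and A. Svensson, *Existence of quasi-equilibria on unbounded constraint sets*, Optimization, 71 (2022), 337-354.

[15] F. Facchinei, C. Kanzow and S. Sagratella, *Solving quasi-variational inequalities via their KKT conditions*, Math. Program., 144 (2014), 369-412.

[16] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo, 19 (1943), 269-271.

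[17] C. Kanzow and D. Steck, *Quasi-variational inequalities in Banach spaces: theory and augmented Lagrangian methods*, SIAM J. Optim., 29 (2019), 3174-3200.

[18] U. Mosco, *Implicit variational problems and quasi variational inequalities*, in *Nonlinear Operators and the Calculus of Variations*, Lecture Notes in Math. 543, Springer, Berlin (1976), 83-156.

[19] Yu. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst., 31 (2011), 1383-1396.

[20] M. A. Noor and W. Oettli, *On general nonlinear complementarity problems and quasi-equilibria*, Le Matematiche, 49 (1994), 313-331.

[21] L. Tartar, *Inéquations quasi variationnelles abstraites*, C. R. Acad. Sci. Paris Sér. A, 278 (1974), 1193-1196.

[22] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*, Calc. Var. Partial Differential Equations, 59 (2020), article 82.

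[23] E. Zeidler, *Nonlinear Functional Analysis and its Applications II/B: Nonlinear Monotone Operators*, Springer, New York (1990).
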